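# The Audited Gradient Method

Claude

*Autonomous unpublished manuscript*

### Optimizing with an Inexact Oracle when Neither the Error Decay Rate nor the Smoothness Is Known

**Abstract** Suppose a function $f$ of Hölder smoothness $p\ge2$ is observed through an inexact oracle, such as numerical quadrature, whose deterministic error after effort $n$ is $\mathcal O(n^{-\alpha})$. Finite differences tuned to $\alpha$ and $p$ approximate $\nabla f$ at the rate $\mu=\alpha(p-1)/p$. We ask what is lost when neither exponent is known. We give a single method, with no problem-dependent inputs, whose work to reach gradient norm $\epsilon$ on each instance is $\mathcal O(\epsilon^{-\frac p{p-1}-\frac1\mu})$ when $f$ is non-convex, and $\mathcal O(\epsilon^{-\frac1\mu-\delta})$ for every $\delta>0$ when $f$ is strongly convex. It rests on a gradient approximator that matches the best rate in any countable library of schemes, although $\alpha$ itself cannot be estimated consistently. We also prove that (i) the exponent $1/\mu$ is optimal, and no fixed subpolynomial factor can replace $\epsilon^{-\delta}$; (ii) the exponents attainable with constants that are uniform over strongly convex instances are characterized by one pairwise inequality; and (iii) the non-convex bound can be made uniform for all $p$ and all $\alpha\ge\alpha_0$ if and only if $\alpha_0\ge1$.

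**Keywords** Inexact Oracle · Adaptation · Finite Differences · Work Complexity

## 1 INTRODUCTION

Suppose we seek a first-order critical point of the problem

$$\underset{\mathbf x\in\mathbb R^d}{\text{minimize}}\ f(\mathbf x),\tag{P}$$

where $f$ is bounded below and has a Lipschitz gradient. We cannot evaluate $f$, but we can pay an effort $n\in\mathbb N$ to observe a deterministic approximate $f(n;\mathbf x)$. For some unknown $B\ge1$,

$$\sup_{\mathbf x}|f(n;\mathbf x)-f(\mathbf x)|\le Bn^{-\alpha}\quad\text{for all }n\ge B.\tag{FE}$$

This is the setting of Hashemi, Pasupathy and Taaffe [14], with their scaling function $\Gamma_f$ taken to be bounded. The work of their Adaptive Sampling Gradient Method (ASGM) is governed by the error decay rate $\mu$ of its gradient approximates. In the derivative-free context, two exponents determine $\mu$:

1. the error decay rate $\alpha$ of the oracle;
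2. the order of smoothness $p$ of the objective.

Forward differences ($p=2$) give $\mu=\alpha/2$, and central differences ($p=3$) give $\mu=2\alpha/3$. ASGM does not need $B$, but it uses both exponents to choose its difference step and its oracle effort. *Can the same work complexity be had without knowing either?*

There is reason for doubt. A small oscillation in $f(n;\cdot)$ may belong to a rough objective seen through a good oracle, or it may be the error of a poor oracle for a smooth objective. Repeating the query reveals nothing. We show that the answer is nevertheless yes when complexity is measured as in [14], with a constant that depends on the instance. We then determine what remains possible when the constant must be uniform.

### 1.1 Terminology, Notation, and Convention

The dimension $d$ is fixed, constants may depend on it, and oracle effort is the only cost. We write $\mathcal B(\mathbf x;h)$ for a closed Euclidean ball.

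For $p\ge2$, put $q=\lceil p\rceil-1$. Let $|f|_p$ be the least number that bounds the absolute values of all partial derivatives of $f$ of orders $2,\dots,q$, and also all the quotients

$$|\partial^\beta f(\mathbf x)-\partial^\beta f(\mathbf y)|\,/\,\|\mathbf x-\mathbf y\|^{p-q},\qquad |\beta|=q,\quad 0<\|\mathbf x-\mathbf y\|\le1.$$

By the mean value theorem, $|f|_s\le\sqrt d\,|f|_p$ for $2\le s\le p$, and $\nabla f$ is $d|f|_p$-Lipschitz.

A *type* is a pair $\theta=(\alpha,p)\in(0,\infty)\times[2,\infty)$. Types are ordered coordinatewise, and $\theta\wedge\theta'$ is the coordinatewise minimum. We set

$$\mu(\theta):=\frac{\alpha(p-1)}p,\qquad \nu(\theta):=\frac p{p-1}+\frac1{\mu(\theta)}.$$

An *instance* is an objective together with an oracle. The class $\mathcal C(\theta,B)$ consists of the instances satisfying (FE), $|f|_p\le B$ and $f(\mathbf 0)-\inf f\le B$. In the subclass $\mathcal S(\theta,B)$, the objective is also $B^{-1}$-strongly convex. The unions over $B\ge1$ are $\mathcal C(\theta)$ and $\mathcal S(\theta)$.

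A *method* receives an integer budget $W$, queries the oracle adaptively with total effort at most $W$, and returns a point $\mathbf x(W)$. Its error is $e(W):=\|\nabla f(\mathbf x(W))\|$, or the expectation of this quantity if the method is randomized. Restarting with $W=1,2,4,\dots$ removes the need for a budget at the cost of a factor of four.

A method has *exponent* $w$, that is, work complexity $\mathcal O(\epsilon^{-w})$,

- *instancewise* on $\mathcal C(\theta)$ if $e(W)=\mathcal O(W^{-1/w})$ for each instance in $\mathcal C(\theta)$;
- *uniformly* on $\mathcal C(\theta)$ if $\sup_{\mathcal C(\theta,B)}e(W)=\mathcal O(W^{-1/w})$ for each $B$.

The same terms apply to $\mathcal S(\theta)$. Our methods are deterministic, and our lower bounds allow randomization. Throughout,

$$m:=\lceil\log_2W\rceil,\qquad N:=\lfloor W/m^8\rfloor.$$

We assume $m\ge d+5$ and $N\ge1$. For the finitely many other budgets, our methods return $\mathbf 0$.

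### 1.2 Related Literature

When the size of the error is known, a difference step can be chosen from the data. Lu and Pereverzev [17] adapt in this way to unknown smoothness, and Shi et al. [19] adapt to unknown higher derivatives. Suvorikova et al. [20] optimize the cost of a tunable oracle using both the smoothness and the error level. When errors behave like independent noise, their size can be estimated [13, 18]. For arbitrary deterministic errors, Bakushinskii [1] showed that no rule ignoring the error level regularizes an ill-posed problem in the worst case. That theorem concerns rules that see one data set, whereas (FE) offers a sequence of them.

Fiegel, Gabillon and Valko [8] adapt to unknown bias and smoothness in multi-fidelity global optimization. Their criterion is the function value, so they need not differentiate the data. A polynomial cost of uniform adaptation, with a description of the attainable rates, is known for continuum-armed bandits [12]. The gap between fixed-function and uniform asymptotics is familiar in nonparametric statistics [3]. We know of no earlier result that attains the optimal rate $\mu$ with both exponents unknown, or that identifies the price of doing so.

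Several of our tools are borrowed. Intersecting confidence sets in a fixed order goes back to Lepskii [16] and to Goldenshluger and Nemirovski [11]. Discarding enumerated hypotheses as they are refuted is Gold's identification in the limit [10], and Delahaye [6] selects among sequence transformations in a related spirit. Validating a list of candidate solutions appears in [9], and our penalized step is modeled on Ekeland's principle [7]. The iteration count $\epsilon^{-p/(p-1)}$ is known for higher-order methods [2, 5], and for finite differences with exact values when $p=3$ [4]. Our lower bounds use the classical gliding hump technique.

### 1.3 Summary of the Proposed Algorithm and Main Results

The Audited Gradient Method (AuGM) first builds a short list of points, one of which is as good as the output of a tuned run. It then selects from the list using a gradient approximator. Selection is where ignorance of the type has a cost.

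We construct two approximators. The first, $g_A$, gives instancewise guarantees. The second, $g_w$, gives uniform guarantees for a prescribed function $w:\Theta\to(0,\infty)$ on a set $\Theta$ of types. It requires that $w$ be *compatible*, meaning that

$$\max\{w(\theta),w(\theta')\}\ \ge\ \frac1{\mu(\theta\wedge\theta')}\quad\text{for all }\theta,\theta'\in\Theta.\tag{1}$$

For example, $w=2/\alpha$ is compatible on the set of all types, and $w=1/\mu$ is compatible on any totally ordered set. Table 1 lists the resulting exponents.

**Table 1:** Exponents of $1/\epsilon$ in the work complexity, with $\delta>0$ arbitrary. Note that $\nu\le2+1/\mu$, with strict inequality when $p>2$.

| Method | Exponents supplied | Guarantee | Non-convex | Strongly convex |
|---|---|---|---|---|
| Fixed step ASGM [14] | $\alpha$ and $p$ | instancewise | $2+1/\mu+\delta$ | $1/\mu+\delta$ |
| AuGM with $g_A$ | neither | instancewise | $\nu$ | $1/\mu+\delta$ |
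| AuGM with $g_w$, $w=2/\alpha$ | neither | uniform | $\max(\nu,2/\alpha+\delta)$ | $2/\alpha+\delta$ |
| AuGM with $g_w$, $w=1/\mu$ | $\alpha$ or $p$ | uniform | $\nu$ | $1/\mu+\delta$ |

In the last two rows, $\delta$ stands only for a polylogarithmic factor. In the second row it cannot be replaced by any fixed subpolynomial factor, even when $p$ is known to be either $2$ or $3$ (Theorem 4). Condition (1) is necessary as well as sufficient, and the second row cannot be made uniform (Corollary 1).

### 1.4 Paper Organization

Section 2 motivates the question. Section 3 constructs the two gradient approximators, and Section 4 presents and analyzes AuGM. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Motivating Contexts

### 2.1 Quadrature of Unknown Order

In the scheduling example of [14], $f$ is the time average of an expected waiting time. The decay rate of a quadrature rule depends on the regularity of this integrand in time, while $p$ depends on its regularity in the schedule. Neither is easy to read off from a numerical solver. Cautious guesses are expensive. A user who assumes the type $(1,2)$ takes forward differences with step $n^{-1/2}$, and obtains $\mu=1/2$ even for an exactly observed quadratic. If the true type is $(2,4)$, then $\mu=3/2$ was available.

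### 2.2 A Rate That Cannot Be Estimated

One might try to estimate the largest valid $\alpha$ and pass it to ASGM. No deterministic rule does so consistently. Let $f(n;\cdot)=f+n^{-2}$, except at certain exceptional efforts where $f(n;\cdot)=f+n^{-1}$. With finitely many exceptional efforts, a consistent estimate eventually exceeds $3/2$. Place the next exceptional effort beyond a budget at which this happens, and repeat. The resulting oracle has largest valid rate $1$, yet the estimate exceeds $3/2$ infinitely often.

## 3 The Gradient Approximator

For $q\ge1$, let $M_q:=\binom{d+q}q$. Fix a set $\mathcal Z_q\subset\mathcal B(\mathbf 0;1)$ of $M_q$ points on which interpolation by polynomials of degree at most $q$ is uniquely solvable. Let $Q[q,h,n,\mathbf x]$ be the polynomial interpolating $f(n;\cdot)$ on $\mathbf x+h\mathcal Z_q$. It costs effort $M_qn$.

**Lemma 1 (Model Quality)** *There is $K=K(d,p,B)$ such that, for every instance in $\mathcal C(\theta,B)$ and all $s\in[2,p]$, $h\in(0,1]$, $n\ge B$ and $\mathbf x$, the polynomial $Q=Q[\lceil s\rceil-1,h,n,\mathbf x]$ satisfies*

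$$\sup_{\mathcal B(\mathbf x;h)}\|\nabla Q-\nabla f\|\le K\big(h^{s-1}+n^{-\alpha}/h\big).$$

*Proof* Let $q=\lceil s\rceil-1$, and let $T$ be the Taylor polynomial of $f$ at $\mathbf x$ of degree $q$. On the ball, $|f-T|\le Ch^s$ and $\|\nabla f-\nabla T\|\le Ch^{s-1}$, with $C=C(d,q,B)$. Hence the polynomial $\mathbf u\mapsto(Q-T)(\mathbf x+h\mathbf u)$ is bounded by $Ch^s+Bn^{-\alpha}$ on $\mathcal Z_q$. By equivalence of norms on polynomials of degree at most $q$, its gradient on the unit ball is bounded by a constant multiple of this quantity. Rescaling gives the assertion, because only finitely many $q$ occur. □

Both approximators use the following operation. To *sieve* an ordered list of balls is to take the longest initial segment having a common point, and to return such a point. (An empty list returns $\mathbf 0$.) If the first $j$ balls contain $\mathbf u$, the output lies in the $j$th ball, so

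$$\|\text{output}-\mathbf u\|\le2\,(\text{radius of the }j\text{th ball}).\tag{2}$$

This holds whatever the later balls are.

### 3.1 The Audited Approximator

A *scheme* is a deterministic rule $g(n;\mathbf x)$ that spends total effort at most $n$. Its *rate* on an instance is the supremum of those $r$ for which $\sup_{\mathbf x}\|g(n;\mathbf x)-\nabla f(\mathbf x)\|=\mathcal O(n^{-r})$. Fix any countable library $g_1,g_2,\dots$ of schemes that includes

$$\nabla Q\big[q,n^{-\tau},\lfloor n/M_q\rfloor,\mathbf x\big](\mathbf x),\qquad q\in\mathbb N,\ \tau\in\mathbb Q_{>0},\tag{3}$$

interpreted as $\mathbf 0$ when $n<M_q$.

A *claim* is a triple $(k,r,c)\in\mathbb N\times\mathbb Q_{>0}\times\mathbb N$. It is *true* of an instance if

$$\|g_k(n;\mathbf z)-\nabla f(\mathbf z)\|\le n^{-r}\quad\text{for all }n\ge c\text{ and }\mathbf z\in\mathbb Q^d.$$

A *test* is a pair $(n,\mathbf z)\in\mathbb N\times\mathbb Q^d$. Enumerate the claims and the tests once and for all.

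**Algorithm 1** The audited approximator $g_A(W;\mathbf x)$

1. For each of the first $m$ tests $(n,\mathbf z)$, compute the reference $\bar g(\mathbf z):=\nabla Q[1,m^{-2},N,\mathbf z](\mathbf z)$.
2. Among the first $m$ claims, strike out $(k,r,c)$ if $c>N$, or if one of those tests has $c\le n\le N$ and $\|g_k(n;\mathbf z)-\bar g(\mathbf z)\|>n^{-r}+1/m$.
3. Choose $\mathbf x'\in\mathbb Q^d$ with $\|\mathbf x'-\mathbf x\|\le2^{-W}$.
4. Sieve the balls $\mathcal B(g_k(N;\mathbf x');N^{-r})$ of the surviving claims, in their order of enumeration.

The effort is at most $\big((d+1)m+m^2+m\big)N\le m^3N$.

**Theorem 1 (A Best Gradient Approximator)** *Fix an instance in $\mathcal C(\theta)$, and let $\rho$ be the supremum of the rates of the library schemes on it. Then $\rho\ge\mu(\theta)$, and for every $r\in(0,\rho)$,*

$$\sup_{\mathbf x}\|g_A(W;\mathbf x)-\nabla f(\mathbf x)\|=\mathcal O(W^{-r}).$$

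*Proof* By Lemma 1, the scheme (3) with $q=\lceil p\rceil-1$ has rate at least $\min\{\tau(p-1),\alpha-\tau\}$. Letting $\tau\to\alpha/p$ gives $\rho\ge\mu(\theta)$.

Choose a rational $r^*\in(r,\rho)$. Some claim $(k^*,r^*,c^*)$ is true. Let $i$ be its position in the enumeration. We show that, for large $W$, the survivors among the first $i$ claims are exactly the true ones.

By Lemma 1 with $s=2$, for large $W$ every reference satisfies

$$\|\bar g(\mathbf z)-\nabla f(\mathbf z)\|\le K(m^{-2}+m^2N^{-\alpha})\le1/m.$$

Thus a true claim survives as soon as $N\ge c$. A false claim $(k,r',c)$ has a test $(n,\mathbf z)$ with $n\ge c$ and $\|g_k(n;\mathbf z)-\nabla f(\mathbf z)\|=n^{-r'}+\Delta$ for some $\Delta>0$. It is struck out whenever this test is among the first $m$, $n\le N$, and $2/m<\Delta$. Only $i$ claims are involved, so a single threshold on $W$ serves for all of them. This threshold does not depend on $\mathbf x$.

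Beyond the threshold, every ball up to and including that of the $i$th claim contains $\nabla f(\mathbf x')$. By (2),

$$\|g_A(W;\mathbf x)-\nabla f(\mathbf x)\|\le2N^{-r^*}+dB\,2^{-W}.$$

Since $N\ge W/(2m^8)$ and $r^*>r$, the assertion follows. □

The algorithm never learns which survivors are true. Many may be false, but they eventually all lie behind any given true claim, where (2) limits the harm they can do. This is why Theorem 1 does not conflict with Section 2.2.

Theorem 1 also exploits structure that (FE) does not record. Suppose $f(n;\cdot)-f$ has Lipschitz constant $\mathcal O(n^{-\alpha})$. Adding a constant to the data does not change $\nabla Q$, so (3) with $q=1$ and $\tau\ge\alpha$ has error $\mathcal O(n^{-\alpha})$. Then $\rho\ge\alpha$, which is the direct-gradient rate of [14].

### 3.2 An Approximator with Uniform Guarantees

**Lemma 2** *Let $w$ be compatible on $\Theta$. There is an approximator $g_w(W;\mathbf x)$ of effort at most $m^3N$ with the following property. For every $\theta\in\Theta$ and $B$, and all $W$ beyond a threshold depending only on $(w,\theta,B)$, every instance in $\mathcal C(\theta,B)$ satisfies*

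$$\sup_{\mathbf x}\|g_w(W;\mathbf x)-\nabla f(\mathbf x)\|\le4mN^{-1/w(\theta)}.$$

*Proof* For $r>0$, let $\Theta_r:=\{\theta\in\Theta:w(\theta)\le1/r\}$. If this set is non-empty, let $p_r$ be the infimum of its second coordinates. For $\theta=(\alpha,p)$ and $\theta'=(\alpha',p')$ in $\Theta_r$, condition (1) gives $\alpha(1-1/p')\ge\mu(\theta\wedge\theta')\ge r$. Taking the infimum over $p'$,

$$\alpha\ge r+\frac r{p_r-1}.\tag{4}$$

Put $q_r:=\lceil p_r\rceil-1$ and $\mathbf v_r:=\nabla Q[q_r,N^{-r/(p_r-1)},N,\mathbf x](\mathbf x)$. Define $g_w$ by sieving the balls $\mathcal B(\mathbf v_r;mN^{-r})$ for $r=1/m,2/m,\dots,m$, omitting those $r$ for which $\Theta_r$ is empty or $M_{q_r}>m$. The effort is at most $m^3N$.

Now fix an instance in $\mathcal C(\theta,B)$. For every $r\le1/w(\theta)$ we have $\theta\in\Theta_r$. So Lemma 1 with $s=p_r$, together with (4), gives $\|\mathbf v_r-\nabla f(\mathbf x)\|\le2KN^{-r}$ once $N\ge B$.

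Suppose also that $m\ge\max\{2K,M_{\lceil p\rceil-1},w(\theta),1/w(\theta)\}$. Then no grid value $r\le1/w(\theta)$ is omitted, and all the corresponding balls contain $\nabla f(\mathbf x)$. The largest such value is at least $1/w(\theta)-1/m$. Apply (2) and $N^{1/m}\le2$. □

## 4 The Audited Gradient Method (AuGM)

AuGM fills its list by *short runs*, aimed at strongly convex objectives, and *long runs*, aimed at general ones. The long runs need some vocabulary.

A *setting* is a tuple $(q,h,n,\eta)$ with $1/h,\ n,\ 1/\eta\in\{2,4,\dots,2^m\}$, $M_q\le m$ and $M_qn\le N$. There are at most $m^4$ settings. The *price* of a setting is $P:=M_qn/(\eta h)$.

A *step* from $\mathbf y$ forms $Q=Q[q,h,n,\mathbf y]$ and moves to

$$\mathbf y^+\in\arg\min\{Q(\mathbf u)+\eta\|\mathbf u-\mathbf y\|:\mathbf u\in\mathcal B(\mathbf y;h)\}.$$

The step *halts* if $\|\mathbf y^+-\mathbf y\|<h$.

A *block* takes up to $T:=\lfloor N/(M_qn)\rfloor$ successive steps from the incumbent point $\mathbf x$. If a step halts, the block lists $\mathbf y^+$ and retires the setting. Otherwise it compares its last point $\mathbf y$ with the incumbent by checking

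$$f(N;\mathbf y)\le f(N;\mathbf x)-T\eta h/4.\tag{5}$$

If (5) holds, the block is *accepted* and $\mathbf y$ becomes the incumbent. If not, the setting is retired. A block costs at most $3N$.

**Algorithm 2** AuGM with budget $W$ and approximator $g\in\{g_A,g_w\}$

1. *Short runs.* For each $q$ with $M_q\le m$ and each $h\in\{2^{-1},2^{-2},\dots,2^{-m^2}\}$, perform $m^3$ iterations $\mathbf y\leftarrow\mathbf y-m^{-1}\nabla Q[q,h,N,\mathbf y](\mathbf y)$ from $\mathbf 0$. List the last point.
2. *Long runs.* Start with the incumbent $\mathbf 0$. Repeatedly run a block with the cheapest unretired setting, until no setting remains or $\lfloor W/(6N)\rfloor$ blocks have been run.
3. *Selection.* Return a listed point minimizing $\|g(W;\cdot)\|$.

The short runs cost at most $m^7N\le W/m$, and the long runs at most $W/2$. The list has at most $m^3+m^4$ points, so selection costs at most $2m^7N\le2W/m$. As $m\ge6$, the budget is respected. By the triangle inequality,

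$$e(W)\le\min_{\mathbf y\text{ listed}}\|\nabla f(\mathbf y)\|+2\sup_{\mathbf x}\|g(W;\mathbf x)-\nabla f(\mathbf x)\|.\tag{6}$$

### 4.1 Work Complexity when $f$ Is Non-Convex

**Theorem 2 (AuGM on $\mathcal C(\theta)$)**

1. *With $g=g_A$, for every type $\theta$ and every instance in $\mathcal C(\theta)$, $e(W)=\mathcal O(W^{-1/\nu(\theta)})$.*
2. *With $g=g_w$, where $w$ is compatible on $\Theta$, for every $\theta\in\Theta$ and $B$,*
$$\sup_{\mathcal C(\theta,B)}e(W)=\mathcal O\big(W^{-1/\nu(\theta)}+mN^{-1/w(\theta)}\big).$$

*Proof* Write $\mu=\mu(\theta)$ and $\nu=\nu(\theta)$. We show that, uniformly on $\mathcal C(\theta,B)$, some listed point has gradient norm $\mathcal O(W^{-1/\nu})$. The first assertion then follows from (6) and Theorem 1, because $1/\nu<\mu$. The second follows from (6) and Lemma 2.

We begin by exhibiting a good setting. Let $q=\lceil p\rceil-1$, and let $A$ be a constant to be chosen. Take

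- $\eta$ to be the power of two in $[AW^{-1/\nu},2AW^{-1/\nu})$;
- $h$ to be the largest power of two with $Kh^{p-1}\le\eta/4$;
- $n$ to be the smallest power of two with $Kn^{-\alpha}\le\eta h/4$.

Up to factors depending only on $(\theta,B)$, $h$ equals $\eta^{1/(p-1)}$, $n$ equals $\eta^{-1/\mu}$, and the price $P^*$ equals $\eta^{-\nu}$. Fix $A=A(\theta,B)$ so large that

$$P^*\le W/(288B).\tag{7}$$

Each of $1/\eta$, $1/h$ and $n$ grows like a power of $W$ with exponent in $(0,1)$. So for large $W$ the tuple is a setting and $n\ge B$. By Lemma 1, its models satisfy $\|\nabla Q-\nabla f\|\le\eta/2$ on their balls.

Next we show that this setting can be retired only by listing a good point. If a step halts, then $\mathbf y^+$ is an interior minimizer, so $Q(\mathbf u)\ge Q(\mathbf y^+)-\eta\|\mathbf u-\mathbf y^+\|$ for $\mathbf u$ near $\mathbf y^+$. Hence $\|\nabla Q(\mathbf y^+)\|\le\eta$, and

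$$\|\nabla f(\mathbf y^+)\|\le3\eta/2\le3AW^{-1/\nu}.$$

If a step does not halt, then $Q(\mathbf y^+)\le Q(\mathbf y)-\eta h$, and so $f(\mathbf y^+)\le f(\mathbf y)-\eta h/2$. A block without a halt therefore ends with

$$f(N;\mathbf y)\le f(N;\mathbf x)-T\eta h/2+2BN^{-\alpha}.$$

Every setting has $T\ge N/(2M_qn)$, which gives

$$T\eta h/4\ge N/(8P).\tag{8}$$

For the good setting, (7) and (8) give $T\eta h/4\ge18Bm^{-8}$, which exceeds $2BN^{-\alpha}$ for large $W$. So the block is accepted.

Finally, we show that the good setting is reached and retired in time. Until its retirement, every block has price at most $P^*$. By (5) and (8), each accepted block lowers $f(N;\mathbf x)$ by at least $N/(8P^*)$. This value starts at no more than $f(\mathbf 0)+B$ and never falls below $\inf f-B$. Hence there are at most $24BP^*/N\le W/(12N)$ accepted blocks. Every other block retires a setting, so there are at most $m^4\le W/(12N)$ of those. The total is within the allowance of $\lfloor W/(6N)\rfloor$ blocks. □

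Trying all the settings thus costs no logarithmic factor. For the type $(1,3)$, the first assertion gives work $\mathcal O(\epsilon^{-3})$ with no inputs. The bound in [14] for tuned central differences is $\mathcal O(\epsilon^{-3.5-\delta})$.

### 4.2 Work Complexity when $f$ Is Strongly Convex

**Theorem 3 (AuGM on $\mathcal S(\theta)$)**

1. *With $g=g_A$, for every type $\theta$, every instance in $\mathcal S(\theta)$ and every $\delta>0$, $e(W)=\mathcal O(W^{-\mu(\theta)+\delta})$.*
2. *With $g=g_w$, where $w$ is compatible on $\Theta$, for every $\theta\in\Theta$ and $B$,*
$$\sup_{\mathcal S(\theta,B)}e(W)=\mathcal O\big(mN^{-1/w(\theta)}\big).$$

*Proof* Write $\mu=\mu(\theta)$. For large $W$, one short run has $q=\lceil p\rceil-1$ and $h\le N^{-\alpha/p}<2h$. By Lemma 1, its gradient errors are at most $3KN^{-\mu}$.

For $m\ge dB$, the exact iteration $\mathbf y\mapsto\mathbf y-m^{-1}\nabla f(\mathbf y)$ is a contraction with factor $1-1/(Bm)$, and it fixes the minimizer $\mathbf x^*$. Summing the errors geometrically, the last point of the run satisfies

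$$\|\mathbf y-\mathbf x^*\|\le\exp(-m^2/B)\|\mathbf x^*\|+3BKN^{-\mu}.$$

Strong convexity gives $\|\mathbf x^*\|\le\sqrt2B$. Therefore $\|\nabla f(\mathbf y)\|=\mathcal O(N^{-\mu})$ uniformly on $\mathcal S(\theta,B)$.

The first assertion follows from (6) and Theorem 1. The second follows from (6) and Lemma 2, since (1) with $\theta'=\theta$ gives $1/w(\theta)\le\mu$. □

## 5 Lower Bounds on Work Complexity

All our lower bounds come from one construction. At each stage the oracle displays a small bump at the current minimizer. Whether the bump belongs to $f$ is revealed only at efforts beyond the budget.

### 5.1 A Sequence of Ambiguous Bumps

Fix a method, a number $s\ge2$, and a smooth compactly supported $\phi:\mathbb R\to[-1,1]$ with $\phi'(0)=1$. Put $f_0(\mathbf x)=\frac12\|\mathbf x\|^2$, $W_0=1$ and $f(1;\cdot)=f_0$.

At stage $k\ge1$, we have an objective $f_{k-1}$ and oracle functions for the efforts $n\le W_{k-1}$. Choose $a_k>0$ and write $\mu_k:=\mu(a_k,s)$. Let $z_k$ be the first coordinate of the minimizer of $f_{k-1}$. For $W>W_{k-1}$, define

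$$b_{k,W}(\mathbf x):=\kappa2^{-k}h^s\phi\big((x_1-z_k)/h\big),\qquad h:=W^{-a_k/s}.$$

By scaling, we can fix $\kappa\in(0,1]$, depending only on $\phi$ and $s$, so that

$$|b_{k,W}|\le2^{-k}W^{-a_k},\quad\|\nabla b_{k,W}\|\le2^{-k}W^{-\mu_k},\quad|\partial_1^2b_{k,W}|\le2^{-k-1},\quad|b_{k,W}|_s\le2^{-k}.\tag{9}$$

For $\xi\in\{0,1\}$, let $I^\xi_{k,W}$ be the instance with objective $f_{k-1}+\xi b_{k,W}$ and the following oracle:

- for $n\le W_{k-1}$, it is as already defined;
- for $W_{k-1}<n\le W$, it equals $f_{k-1}+b_{k,W}$;
- for $n>W$, it is exact.

Each objective is $f_0$ plus a function of $x_1$, with at most one bump per stage. By (9), its second derivative in $x_1$ lies in $[\frac12,\frac32]$. So for every $\mathbf x$,

$$\|\nabla f_{k-1}(\mathbf x)\|\ge\tfrac12|x_1-z_k|,\qquad\|\nabla(f_{k-1}+b_{k,W})(\mathbf x)\|\ge\kappa2^{-k}W^{-\mu_k}-\tfrac32|x_1-z_k|.$$

With budget $W$, the output of the method has the same distribution on both instances. Its two errors therefore satisfy $3e^0(W)+e^1(W)\ge\kappa2^{-k}W^{-\mu_k}$. Hence at least one value of $\xi$ is *hard*, in the sense that

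$$e^\xi(W)\ge\kappa2^{-k-2}W^{-\mu_k}.\tag{10}$$

To finish the stage, choose a budget $W_k>W_{k-1}$ satisfying

$$W_k^{-a_k}\le W_{k-1}^{-k},\qquad W_k^{-\mu_k}\le\kappa2^{-j-3}W_j^{-\mu_j}\quad(1\le j<k).\tag{11}$$

Every sufficiently large budget qualifies. Let $\xi_k$ be hard at $W_k$. Put $b_k:=b_{k,W_k}$ and $f_k:=f_{k-1}+\xi_kb_k$, and retain the oracle functions for $n\le W_k$. The *limit instance* has objective $f=f_0+\sum_k\xi_kb_k$ and the retained oracle.

We say that $\xi$ *suits* the type $(\alpha,p)$ at stage $k$ if either $\xi=0$ and $\alpha\le a_k$, or $\xi=1$ and $p\le s$.

**Lemma 3**

1. *If $\xi$ suits $\theta$ at stage $k$, then the instances $I^\xi_{k,W}$, $W>W_{k-1}$, all lie in one class $\mathcal S(\theta,B)$.*
2. *If $\xi_k$ suits $\theta$ at stage $k$ for all but finitely many $k$, then the limit instance lies in $\mathcal S(\theta)$.*
3. *On the limit instance, $e(W_k)\ge\kappa2^{-k-3}W_k^{-\mu_k}$ for every $k$.*

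*Proof* By (9), all the objectives, including the limit, are twice continuously differentiable, $\frac12$-strongly convex, and within $1$ of $f_0$. Also, $|f_0|_p$ and each individual $|b_j|_p$ are finite for every $p$.

For the first assertion, take $B>W_{k-1}$, so that (FE) concerns only $n>W_{k-1}$. If $\xi=0$, the objective does not depend on $W$, and the oracle error is at most $W^{-a_k}\le n^{-\alpha}$ for $n\le W$ and zero afterwards. If $\xi=1$, the oracle is exact, and $|b_{k,W}|_p\le\sqrt d$ by (9). In either case one $B$ serves for all $W$.

For the second assertion, all but finitely many of the bumps present in $f$ satisfy $|b_k|_p\le\sqrt d\,2^{-k}$, so $|f|_p<\infty$. For $W_{k-1}<n\le W_k$, we get from (9) and (11) that

$$|f(n;\cdot)-f|\le(1-\xi_k)|b_k|+\sum_{j>k}|b_j|\le(1-\xi_k)W_k^{-a_k}+W_k^{-k}.$$

This is at most $2n^{-\alpha}$ for all large $k$, so (FE) holds for some $B$.

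For the third assertion, the limit instance and $I^{\xi_k}_{k,W_k}$ have the same oracle up to effort $W_k$. By (9) and (11), $\|\nabla f-\nabla f_k\|\le\kappa2^{-k-3}W_k^{-\mu_k}$ everywhere. Subtract this from (10). □

### 5.2 Instancewise Lower Bounds

**Theorem 4 (Sharpness of the Exponent and of $\delta$)**

1. *No method, even one that knows $\theta$, has an exponent $w<1/\mu(\theta)$ instancewise on $\mathcal S(\theta)$.*
2. *Let $2\le p<p'$, and let $J\subset(0,\infty)$ be a compact interval of positive length. Let $\omega$ be a positive function with $\omega(W)=\mathcal O(W^\delta)$ for every $\delta>0$. Then for every method there are a type $\theta\in J\times\{p,p'\}$ and an instance in $\mathcal S(\theta)$ on which*
$$\limsup_{W\to\infty}\frac{e(W)}{\omega(W)\,W^{-\mu(\theta)}}=\infty.$$

*Proof* For the first assertion, take $(a_k,s)=\theta$ at every stage, so that both values of $\xi$ suit $\theta$. Choose $W_k$ so large that $\kappa2^{-k-3}W_k^{-\mu(\theta)}\ge kW_k^{-1/w}$, and apply Lemma 3.

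For the second assertion, take $s=p$ and $J_0=J$. At stage $k$, let $a_k$ be the midpoint of $J_{k-1}$. Since $\mu$ is continuous and strictly increasing in each argument, there are $\gamma_k>0$ and compact intervals $J^0,J^1\subset J_{k-1}$ of positive length such that

$$\alpha\le a_k\ \text{ and }\ \mu(\alpha,p')\ge\mu_k+\gamma_k\quad\text{on }J^0,\qquad\qquad\mu(\alpha,p)\ge\mu_k+\gamma_k\quad\text{on }J^1.$$

Indeed, let $J^0$ be a short interval ending at $a_k$, and let $J^1$ be the last quarter of $J_{k-1}$. Choose $W_k$ so large that $\kappa2^{-k-3}W_k^{\gamma_k}\ge k\,\omega(W_k)$, and set $J_k:=J^{\xi_k}$.

Let $\alpha\in\bigcap_kJ_k$. Every $\xi_k$ suits $(\alpha,p)$, and every $\xi_k$ equal to $0$ suits $(\alpha,p')$. If $\xi_k=1$ infinitely often, put $\theta=(\alpha,p)$. Otherwise put $\theta=(\alpha,p')$. In both cases the limit instance lies in $\mathcal S(\theta)$, and $\mu(\theta)\ge\mu_k+\gamma_k$ for infinitely many $k$. For these $k$, Lemma 3 gives $e(W_k)\ge k\,\omega(W_k)W_k^{-\mu(\theta)}$. □

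In [14], the slack $\delta$ absorbs unknown constants. Theorem 3 shows that a polylogarithmic factor suffices for that purpose. When both exponents are unknown, however, Theorem 4 shows that "arbitrarily close to $\epsilon^{-1/\mu}$" cannot be sharpened to any fixed subpolynomial overhead.

### 5.3 Uniform Lower Bounds

The next theorem assumes uniformity at only one of its two types.

**Theorem 5 (The Price of Uniformity)** *If a method has exponent $w$ instancewise on $\mathcal S(\theta)$ and exponent $w'$ uniformly on $\mathcal S(\theta')$, then $\max\{w,w'\}\ge1/\mu(\theta\wedge\theta')$.*

*Proof* Write $\underline\mu=\mu(\theta\wedge\theta')$, and suppose that $w,w'<1/\underline\mu$. Take $(a_k,s)=\theta\wedge\theta'$ at every stage. Then each value of $\xi$ suits at least one of $\theta$ and $\theta'$.

Fix a stage $k$. If $\xi$ suits $\theta'$, then uniformity and the first assertion of Lemma 3 give $e^\xi(W)=\mathcal O(W^{-1/w'})=o(W^{-\underline\mu})$. So this $\xi$ is not hard for large $W$. It follows that, for all large $W$, every hard value suits $\theta$.

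Choose such a budget $W_k$, large enough also that $\kappa2^{-k-3}W_k^{-\underline\mu}\ge kW_k^{-1/w}$. By Lemma 3, the limit instance lies in $\mathcal S(\theta)$ and has $e(W_k)\ge kW_k^{-1/w}$ for all $k$. This is a contradiction. □

**Corollary 1 (Uniformly Attainable Exponents)**

1. *Let $w:\Theta\to(0,\infty)$. A single method has exponent $w(\theta)+\delta$ uniformly on $\mathcal S(\theta)$, for all $\theta\in\Theta$ and $\delta>0$, if and only if $w$ is compatible. If $w\ge\nu$, the same holds with $\mathcal C(\theta)$ in place of $\mathcal S(\theta)$.*
2. *The optimal choice $w=1/\mu$ is compatible if and only if $\Theta$ is totally ordered.*
3. *A single method has exponent $\nu(\theta)$ uniformly on $\mathcal C(\theta)$ for all $\theta\in[\alpha_0,\infty)\times[2,\infty)$ if and only if $\alpha_0\ge1$. For the ASGM exponent $2+1/\mu(\theta)$, the corresponding condition is $\alpha_0\ge1/2$.*
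4. *A method with the guarantee in the first assertion of Theorem 3 has no finite exponent uniformly on any $\mathcal S(\theta')$.*

*Proof* In the first assertion, sufficiency follows from Theorems 2 and 3. Necessity follows from Theorem 5 on letting $\delta\to0$, since $\mathcal S(\theta,B)\subset\mathcal C(\theta,B)$.

For the second assertion, note that $\mu(\theta\wedge\theta')=\min\{\mu(\theta),\mu(\theta')\}$ when the two types are comparable. Otherwise the left side is strictly smaller.

For the third assertion, apply Theorem 2 with $w=2/\alpha$. If $\alpha\ge1$, then $\nu>1+1/\alpha\ge2/\alpha$. If $\alpha\ge1/2$, then $2+1/\mu>2+1/\alpha\ge2/\alpha$, and always $2+1/\mu\ge\nu$. The strict inequalities absorb the logarithms, which proves sufficiency. For necessity, apply Theorem 5 to $\theta=(\alpha_0,p)$ and $\theta'=(\alpha',2)$, and let $p,\alpha'\to\infty$. For the exponent $\nu$ this gives $2/\alpha_0\le\max\{1+1/\alpha_0,2\}$, that is, $\alpha_0\ge1$. For the ASGM exponent it gives $2/\alpha_0\le2+1/\alpha_0$, that is, $\alpha_0\ge1/2$.

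For the fourth assertion, suppose the method has exponent $w'$ uniformly on $\mathcal S(\theta')$, where $\theta'=(\alpha',p')$. For $\alpha<\alpha'$, take $\theta=(\alpha,p'+1)$. The method has an instancewise exponent on $\mathcal S(\theta)$ that is smaller than $1/\mu(\alpha,p')$. So Theorem 5 forces $w'\ge1/\mu(\alpha,p')$, which tends to infinity as $\alpha\to0$. □

For a concrete case, take the types $(1,3)$ and $(4/3,2)$ with a strongly convex objective. Each alone has optimal exponent $3/2$. One method attains $3/2+\delta$ on every instance of either type, yet no method attains an exponent below $2$ uniformly on both.

## 6 Concluding Remarks

The work exponents of ASGM can be attained on every instance without knowing the error decay rate or the smoothness. For strongly convex objectives the unavoidable costs are a subpolynomial factor that cannot be fixed in advance, and the loss of uniformity. We close with three remarks.

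1. Uniform adaptation is easier in the non-convex case because the larger budget pays for a more accurate selection step. The thresholds $1/2$ and $1$ in Corollary 1 coincide with the Monte Carlo rate and the limiting quasi-Monte Carlo rate.
2. The results concern oracle effort and are asymptotic. We have not optimized the logarithms or counted arithmetic. Nor do we claim that $\nu$ is the least possible non-convex exponent, since in very low dimension trapping methods improve on descent when the oracle is exact [15].
3. We assumed a bounded scaling function $\Gamma_f$. The price of not knowing an unbounded one remains open.
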